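# WHEN RENUMBERING THE STATES MAKES NORMALIZED TRUNCATIONS CONVERGE

Claude

*Autonomous unpublished manuscript*

A denumerable state decision problem is often approximated by keeping its first $m$ states and rescaling the transition probabilities to sum to one. We ask when the states can be renumbered so that the expected rewards in these finite problems converge, uniformly over stationary policies. We treat terminating problems with a fixed initial state in which, uniformly over stationary policies, the largest state visited is bounded in probability and the reward has bounded second moment. Let $\theta(n)$ be the supremum over those policies of the probability of lasting more than $n$ stages. If $\theta(n)=o(n^{-1}(3/4)^n)$, one numbering serves for every such reward function of the path. If the reward is a sum of one stage rewards of either sign, then $\theta(n)=o(n^{-1})$ suffices, with a numbering which may depend on the reward. In neither result can $o$ be replaced by $O$. The corresponding sharp rates are found for every moment $p>1$.

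**1. Introduction.** Rolph and Strauch [7, Theorem 3] showed, under the two boundedness assumptions above, that the optimal stationary reward is the limit of the optimal rewards *conditioned* on the path remaining in the first $m$ states. They interpret this as a statement about the finite problem with *normalized* transition probabilities. The two operations differ. Conditioning multiplies the probability of every surviving path by the same constant, while normalizing multiplies it by a new factor at every stage. Their theorem is correct, but the interpretation can fail even in a three stage problem (Example 1).

Their assumptions do not depend on the order in which the states are listed. It is therefore natural to ask whether some order makes the interpretation valid. We show (Theorem 1) that for arbitrary path rewards this is so if the process terminates geometrically fast, the critical ratio being $3/4$. For additive rewards a polynomial rate is enough (Theorem 2). Examples 2–5 show that both rates are sharp. We also obtain convergence of average rewards when the return time is uniformly integrable (Theorem 3). The second moment in [7] could be replaced by any moment of order greater than one, but in Theorem 3 its order cannot be lowered.

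For uncontrolled chains, Wolf [9] showed that the stationary distributions of truncations need not converge, and Gibson and Seneta [3] gave structural conditions under which they do. Sennott [8] treats approximating sequences for decision problems with nonnegative additive costs. The closest work is that of Infanger, Glynn and Liu [4]. They prove that if a positive recurrent chain is truncated to sublevel sets of a suitable Lyapunov function, then the stationary distributions converge in total variation, however the lost mass is redistributed. We take from them the idea of truncating along sublevel sets. Their drift inequality controls additive rewards whose absolute values are integrable. Our results are specific to normalization, but they cover nonadditive rewards, additive rewards which are integrable only through cancellation, and some problems of infinite expected duration, uniformly over policies.

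**2. Results.** Let $S=\{1,2,\dots\}$ be the states and $0$ an additional terminal state. The action set $A$ is countable, and $q(\cdot\mid s,a)$ is a probability on $S\cup\{0\}$. Let $\Delta$ be the set of stationary policies, that is, of functions $\delta:S\to A$. The initial state $s_1$ is fixed. States which cannot be reached from $s_1$ by any sequence of actions play no role, and we assume there are none.

Assume that every $\delta\in\Delta$ terminates with probability one. Write $h=(s_1,a_1,\dots,s_T,a_T,s_{T+1}=0)$ for the path, $\|h\|$ for its largest state, and $P_\delta$ for its law. A reward $v$ is a real function of $h$. As in [7, Theorem 3], we assume throughout that

$$\lim_{m\to\infty}\sup_{\delta}P_\delta(\|h\|>m)=0. \tag{1}$$

This condition is unaffected by renumbering. When $A$ is finite it holds automatically, by Dini's theorem on the compact space $A^S$.

For a finite set $F\subset S$, let $x(s,a)=q(S\setminus F\mid s,a)$. The *truncation to $F$* has transition probabilities

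$$q^F(t\mid s,a)=\frac{q(t\mid s,a)}{1-x(s,a)},\qquad s\in F,\quad t\in F\cup\{0\}.$$

It is *proper* if the denominators are positive and every stationary policy terminates in it. We write $E^F_\delta$ for its expectations, and $E^m_\delta$ when $F$ consists of the first $m$ states of a numbering. The numbering is *good for $v$* if these truncations are proper for all large $m$ and

$$\lim_{m\to\infty}\sup_\delta|E^m_\delta v-E_\delta v|=0. \tag{2}$$

In that case the optimal stationary rewards converge. Moreover, a nearly optimal stationary policy for a large truncation, extended arbitrarily, is nearly optimal in $\Delta$.

EXAMPLE 1. There is one action. From state 1 go to state $2i$ with probability $2^{-i}$, $i\ge1$. At $2i$, with probability $16^{-i}$ terminate and receive $4^i$. Otherwise go to $2i+1$ and then terminate, receiving nothing. Then $Ev^2=1$, but $E^{2i}v\ge2^i$. Thus the given numbering is not good.

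Fix $1<p<\infty$, let $p'=p/(p-1)$, and put $\theta(n)=\sup_\delta P_\delta(T>n)$. Define

$$\beta=\min_{0\le x\le1}\,[x+(1-x)^{p'}]=1-\frac{(p-1)^{p-1}}{p^p}. \tag{3}$$

For $p=2$ this is $3/4$.

THEOREM 1. *If $\theta(n)=o(\beta^n/n)$, there is a single numbering which is good for every $v$ with $\sup_\delta E_\delta|v|^p<\infty$.*

We need a definition and two lemmas. Write $Q\phi(s,a)=\sum_tq(t\mid s,a)\phi(s,a,t)$, and define $Q^F$ likewise. A function of one state appearing under $Q$ is evaluated at the new state $t$.

Let $w(s,a,t)\ge1$ and $c(s)>0$. A *$(w,c)$-barrier* for a finite set $F$ is a function $u:S\to(0,1]$, extended by $u(0)=0$, such that $u=1$ on $S\setminus F$ and

$$c(s)+Q(wu)(s,a)\le u(s),\qquad s\in F,\ a\in A. \tag{4}$$

A barrier satisfies $Qu\le u$ on all of $S$. Hence

$$P_\delta(h\text{ visits }S\setminus F)\le u(s_1),\qquad u(s)\le C_s\,u(s_1), \tag{5}$$

where $1/C_s$ is the probability of a fixed route from $s_1$ to $s$.

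Let $I$ be the indicator of $S\setminus F$. On $F$ we have $x\le Qu<1$ and $(1-x)Q^Fu=Qu-x$. Since $u\le1$, (4) gives

$$Q^Fu\le u-\frac{c+Q((w-1)I)}{1-x}. \tag{6}$$

In particular $Q^Fu\le u-c$, so the truncation to $F$ is proper.

LEMMA 1. *Suppose $\theta(n)\to0$. Let $\Pi_n=\prod_{i\le n}w(s_i,a_i,s_{i+1})$ and $K\ge1$. Let $\tau$ be the first $n\le T$ with $\Pi_n>K$, or $\infty$ if there is none. Let*

$$\varepsilon>\sup_\delta E_\delta(\Pi_\tau;\ \tau\le T).$$

*Then some finite set has a $(w,c)$-barrier with $u(s_1)\le2\varepsilon$, provided that either* (i) *$c$ is a sufficiently small constant, or* (ii) *$\sup_\delta E_\delta\sum_{n\le T}c(s_n)\le\varepsilon/(2K)$.*

PROOF. Choose $k\ge s_1$ and $N$ so large that, for all $\delta$,

$$E_\delta(\Pi_\tau;\ \tau\le T)+KP_\delta(\|h\|>k)+K\theta(N)\le\varepsilon .$$

Put $u(0)=0$ and $u(s)=1$ for $s>k$. On the remaining states solve

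$$u(s)=\min\{1,\ c(s)+\sup_aQ(wu)(s,a)\},\qquad1\le s\le k. \tag{7}$$

Iteration from zero gives an increasing sequence, whose limit is a solution by monotone convergence. This solution is a barrier for $F=\{s\in S:u(s)<1\}$.

Choose $\delta$ with $u(s)\le2c(s)+Q(wu)(s,\delta(s))$ for $1\le s\le k$. Let $\nu$ be the least of $N$, $T$, $\tau$, and the first $n$ with $s_{n+1}>k$. On $\{\nu\ge n\}$ we have $\Pi_{n-1}\le K$, so

$$\Pi_{n-1}u(s_n)\le2Kc(s_n)+E_\delta(\Pi_nu(s_{n+1})\mid s_1,\dots,s_n).$$

It follows that

$$u(s_1)\le E_\delta(\Pi_\nu u(s_{\nu+1}))+2KE_\delta\sum_{n\le\nu}c(s_n).$$

If $\nu\ne\tau$, then $\Pi_\nu\le K$, and $u(s_{\nu+1})=0$ unless $T>N$ or $\|h\|>k$. So the first term is at most $\varepsilon$. Under (i) or (ii), so is the second. □

The next lemma passes from a sequence of sets to a numbering.

LEMMA 2. *For $j\ge1$ let $u_j$ be a $(w_j,c_j)$-barrier for $F_j$, where $w_j$ and $c_j$ are nonincreasing in $j$ and $u_j(s_1)\to0$. Then there are a numbering and indices $j=j(m)\to\infty$ such that, for all large $m$, the set of the first $m$ states has a $(w_{j+1},c_{j+1})$-barrier $u$ with $u(s_1)\le u_j(s_1)$.*

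PROOF. By (5), each state belongs to $F_j$ for all large $j$. List the states of $F_1$. Then, for $j=1,2,\dots$, list the states of $F_{j+1}$ not yet listed, in nondecreasing order of $u_{j+1}$.

Suppose the $m$th state, $y$, is listed with $F_{j+1}$. Since the sets are finite, $j\to\infty$ with $m$. Put

$$u=\min\{u_1,\ \dots,\ u_j,\ u_{j+1}/u_{j+1}(y)\}.$$

Then $u=1$ at every state listed after $y$.

Let $s$ be among the first $m$ states. For some $i\le j+1$ we have $s\in F_i$ and the $i$th term is at most 1 at $s$. Every term with $s\notin F_i$ is at least 1. Hence the minimum at $s$ is attained at an index $i$ with $s\in F_i$. That term dominates $u$ everywhere and satisfies (4) at $s$ for $(w_i,c_i)$. Therefore $u$ satisfies (4) at $s$ for $(w_{j+1},c_{j+1})$. □

PROOF OF THEOREM 1. Apply Lemma 1(i) with the constant weight $w_j=(1+2^{-j})/\beta$ and $K=w_j^n$, where $n=2^j$. Then

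$$E_\delta(\Pi_\tau;\ \tau\le T)\le w_j^{n+1}\theta(n)=O(\beta^{-n}\theta(n))=o(2^{-j}).$$

So there are barriers with $u_j(s_1)=o(2^{-j})$, and we may take the constants $c_j$ decreasing. Number the states by Lemma 2. The set $F$ of the first $m$ states then has a barrier $u$ of weight $(1+\kappa)/\beta$, where $\kappa=2^{-j(m)-1}$ and $u(s_1)/\kappa\to0$.

Fix $s\in F$ and $a\in A$. By (3), (4) and $u\le1$,

$$(1+\kappa)Qu\le\beta u(s)\le x+(1-x)^{p'}u(s).$$

Since $Qu\ge x$, this gives $Qu-x\le(1-x)^{p'}u(s)-\kappa x$. Put $B=(p'-1)/\kappa$ and $\psi=1+Bu$. Then

$$\begin{aligned}\sum_{t\in F\cup\{0\}}q(t\mid s,a)\psi(t)&=1-x+B(Qu-x)\\&\le1-p'x+B(1-x)^{p'}u(s)\ \le\ (1-x)^{p'}\psi(s).\end{aligned}$$

Let $D_n=\prod_{i\le n}(1-x(s_i,a_i))^{-1}$ if $s_1,\dots,s_{n+1}\in F\cup\{0\}$, and $D_n=0$ otherwise. Then $D=D_T$ is the density of the truncated path law with respect to $P_\delta$. We have just shown that $D_n^{p'}\psi(s_{n+1})$, stopped at $T$, is a nonnegative supermartingale. Hence $E_\delta D^{p'}\le1+Bu(s_1)$.

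Either $D=0$, or $D\ge1$ and $(D-1)^{p'}\le D^{p'}-1$. So by (5),

$$E_\delta|D-1|^{p'}\le E_\delta D^{p'}-1+2P_\delta(D=0)\le(B+2)u(s_1).$$

Hölder's inequality now gives

$$|E^F_\delta v-E_\delta v|\le\Big[\Big(\frac{p'-1}{\kappa}+2\Big)u(s_1)\Big]^{1/p'}(E_\delta|v|^p)^{1/p}, \tag{8}$$

and (2) follows. □

In the next two examples $\xi$ is the minimizing $x$ in (3), and $\ell=(1-\xi)^{p'}$. Thus $\xi+\ell=\beta$ and $\ell/(1-\xi)=\ell^{1/p}$. For $p=2$, $\xi=\frac12$ and $\ell=\frac14$. The first example shows that at the ratio $\beta$ every truncation may fail.

EXAMPLE 2. There is one action. Start at 1. At state $i$, stay with probability $\ell$, go to $i+1$ with probability $\xi$, and otherwise terminate. Then $\theta(n)=\beta^n$. Let $N$ be the number of stays at the last state of $S$ visited, and let $v=\ell^{-N/p}/(N+1)$. Then

$$Ev^p=(1-\beta)\sum_{i\ge1}\Big(\frac{\xi}{1-\ell}\Big)^{i-1}\sum_{n\ge0}(n+1)^{-p}<\infty.$$

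Let $F$ be any finite set containing 1, and let $k+1$ be the least state not in $F$. The truncated chain reaches $k$ with positive probability, and there its probability of staying is $\ell^{1/p}$. Hence $E^Fv$ is at least a positive multiple of $\sum(n+1)^{-1}$. Thus $E^Fv=\infty$ for every such $F$.

The second example shows that $o$ cannot be replaced by $O$ in Theorem 1. It uses infinitely many actions.

EXAMPLE 3. The states are $s_1$ and a sequence of pairs, indexed by $i\ge i_0$. Only the action at $s_1$ matters. Action $i$ leads to each state of pair $i$ with probability $2^{-i-1}$, and otherwise terminates. The process leaves a pair only by terminating, so (1) holds. In any numbering, all but finitely many pairs are *split* by some initial segment containing $s_1$, meaning that the segment contains exactly one state of the pair.

Within pair $i$, stay with probability $\ell(1-2^{-i})$, switch to the other state with probability $\xi$, and otherwise terminate. Then

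$$\theta(n)=\sup_i2^{-i}(\beta-\ell2^{-i})^{n-1}=O(\beta^n/n).$$

Let $v=\ell^{-N/p}$ if the path enters a pair, stays $N$ times, and terminates without ever switching. Let $v=0$ otherwise. Under action $i$, $Ev^p\le1$ and $Ev\le2^{-i}/\xi$. But if $F$ splits pair $i$, then under that action

$$E^Fv\ge2^{-i-1}(1-\ell^{1/p})\sum_{n\ge0}(1-2^{-i})^n=\tfrac12(1-\ell^{1/p}).$$

If $i_0$ is large, there is therefore no numbering for which the optimal truncated rewards converge to the optimal reward.

Call $v$ *additive* if $v=\sum_{n\le T}r(s_n,a_n,s_{n+1})$ for some real function $r$. No assumption is made about the sum of the absolute values.

THEOREM 2. *If $v$ is additive, $\sup_\delta E_\delta|v|^p<\infty$, and $\theta(n)=o(n^{-p'/2})$, then some numbering is good for $v$.*

For a single chain one can add the increments of the value function to $r$, turning the rewards into martingale differences. (Such changes of reward are called potential shaping [6].) Here one numbering must serve all policies, and each policy has its own value function. We shall use the upper and lower envelopes of these functions, and the main step is to bound the gap between them. In Lemmas 3 and 4 we assume the hypotheses of Theorem 2.

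Write $P_{\delta,s}$ for the law of the process started at $s$. We first check that, from every $s$, each $\delta$ terminates and

$$M_s=\sup_\delta(E_{\delta,s}|v|^p)^{1/p}<\infty.$$

Suppose this holds at $s$, and let $q(t\mid s,a)>0$ with $t\in S\setminus\{s\}$. Given $\delta$, let $\sigma$ be $\delta$ with the action at $s$ changed to $a$. From $t$, the policy $\sigma$ terminates, and its reward has $L^p$ norm at most

$$b=|r(s,a,t)|+q(t\mid s,a)^{-1/p}M_s.$$

The two policies agree until $s$ or $0$ is reached, and the reward collected up to that time has norm at most $b+M_s$. Hence $\delta$ terminates from $t$, and $M_t\le b+2M_s$. The claim follows by induction along a route from $s_1$.

Put $V_\delta(s)=E_{\delta,s}v$ and $V_\delta(0)=0$. If $\sigma$ and $\pi$ agree on $W\subset S$, their laws coincide until the path leaves $W$, as in [7, Lemma 1]. Hölder's inequality and the Markov property give

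$$|V_\sigma(s)-V_\pi(s)|\le2M_s\,P_{\sigma,s}(h\text{ visits }S\setminus W)^{1/p'}, \tag{9}$$

$$V_\sigma(s)-V_\pi(s)=E_{\sigma,s}[V_\sigma(t)-V_\pi(t)], \tag{10}$$

where $t$ is the first state of the path outside $W$, possibly $s$ or $0$.

The next lemma is a form of the optimality inequality. Its proof combines the countable policy set of [7] with the usual switching argument of dynamic programming (see [1]).

LEMMA 3. *Let $\Sigma$ be the set of stationary policies which agree with a given $\delta$ outside a given set $U\subset S$. Put $V^+_\Sigma=\sup_{\sigma\in\Sigma}V_\sigma$ and $V^-_\Sigma=\inf_{\sigma\in\Sigma}V_\sigma$. If some member of $\Sigma$ uses $a$ at $s$, then*

$$Q(r+V_\Sigma^+)(s,a)\le V_\Sigma^+(s),\qquad Q(r+V_\Sigma^-)(s,a)\ge V_\Sigma^-(s), \tag{11}$$

*and both series converge absolutely.*

PROOF. By symmetry it is enough to treat $V^+_\Sigma$. Let $\Sigma_0$ be the countable set of members of $\Sigma$ which differ from $\delta$ at finitely many states. By (9), $V^+_\Sigma=\sup_{\sigma\in\Sigma_0}V_\sigma$. By (10), any two members of $\Sigma_0$ have value functions with bounded difference.

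Given $\sigma,\sigma'\in\Sigma_0$, let $\pi\in\Sigma_0$ follow $\sigma$ where $V_\sigma\ge V_{\sigma'}$, and $\sigma'$ elsewhere. The function $Y=\max(V_\sigma,V_{\sigma'})-V_\pi$ is bounded, vanishes at $0$, and satisfies $Y(s)\le QY(s,\pi(s))$. Since $\pi$ terminates, $Y\le0$. Consequently there are $\pi_k\in\Sigma_0$ with $V_{\pi_k}\uparrow V^+_\Sigma$.

Now let $\pi\in\Sigma_0$, and let $\pi'$ be $\pi$ with the action at $s$ changed to $a$. By (10), $V_\pi-V_{\pi'}=(V_\pi(s)-V_{\pi'}(s))H$, where $H(t)$ is the probability of reaching $s$ from $t$. Thus $Q(r+V_\pi)(s,a)$ converges absolutely and is a convex combination of $V_\pi(s)$ and $V_{\pi'}(s)$. It is therefore at most $V_\Sigma^+(s)$. Take $\pi=\pi_k$ and use monotone convergence. □

Write $V^\pm$ for the envelopes when $\Sigma=\Delta$, and define

$$\Gamma=V^+-V^-,\qquad\rho^\pm(s,a,t)=r(s,a,t)+V^\pm(t)-V^\pm(s),\qquad f=|\rho^+|+|\rho^-|.$$

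Along the path let $f_n=f(s_n,a_n,s_{n+1})$, and put

$$\Gamma^*=\max_{n\le T}\Gamma(s_n),\qquad R=\Big(\sum_{n\le T}f_n^2\Big)^{1/2}.$$

LEMMA 4. *There is a constant $C$, depending only on $p$ and $M=M_{s_1}$, such that for all $\delta\in\Delta$ and $\lambda>0$,*

$$P_\delta(\Gamma^*>\lambda)\le C\lambda^{-p},\qquad P_\delta(R>\lambda)\le C\lambda^{-p}.$$

PROOF. Fix $\delta$ and $\lambda$. In Lemma 3 take $U=\{\Gamma>\lambda\}$, and put $\Gamma_\Sigma=V^+_\Sigma-V^-_\Sigma$. Every $\sigma\in\Delta$ agrees on $U$ with some $\pi\in\Sigma$. Outside $U$ any two value functions differ by at most $\lambda$, so $|V_\sigma-V_\pi|\le\lambda$ everywhere by (10). Hence $\Gamma_\Sigma\ge\Gamma-2\lambda$.

By (11), $\Gamma_\Sigma(s_n)$ is a nonnegative supermartingale under $P_\delta$. Also, all members of $\Sigma$ agree with $\delta$ outside $U$. The maximal inequality and (9) therefore give

$$\lambda P_\delta(\Gamma^*>3\lambda)\le\Gamma_\Sigma(s_1)\le2M\,P_\delta(\Gamma^*>\lambda)^{1/p'}.$$

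Thus $\varphi(\lambda)=\lambda^pP_\delta(\Gamma^*>\lambda)$ satisfies $\varphi(3\lambda)\le2M3^p\varphi(\lambda)^{1/p'}$. The supremum $\Phi$ of $\varphi$ over any bounded interval $(0,\Lambda]$ is finite and satisfies $\Phi\le2M3^p\Phi^{1/p'}$. So $\Phi\le(2M3^p)^p$, which proves the first bound.

For the second, write $\mathcal S(Y)=(\sum_n(Y_{n+1}-Y_n)^2)^{1/2}$. We use two standard facts, valid for $1<k<\infty$.

- For a martingale $Y$ starting at zero, $\|\mathcal S(Y)\|_k$ and $\sup_n\|Y_n\|_k$ are comparable, with constants depending only on $k$ (Burkholder [2]).
- If $J$ is the increasing process in the Doob decomposition of a bounded nonnegative supermartingale $Y$, then $\|J_\infty\|_k\le k\|\sup_nY_n\|_k$ (the Garsia–Neveu inequality [5, Chapter VIII]).

Since $\mathcal S(Y)\le\mathcal S(Y+J)+J_\infty$, such a supermartingale satisfies $\|\mathcal S(Y)\|_k\le C_k\|\sup_nY_n\|_k$.

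Let $Z_n=(V^+-V_\delta)(s_n)$, with $s_n=0$ for $n>T$. By (11) this is a nonnegative supermartingale, and $Z_n\le\Gamma^*$. Apply the last inequality to $\min(Z_n,\lambda)$ with $k=p+1$. Using the first bound, we obtain

$$P_\delta(\mathcal S(Z)>\lambda)\le P_\delta(\Gamma^*>\lambda)+C\lambda^{-p-1}E_\delta\min(\Gamma^*,\lambda)^{p+1}\le C'\lambda^{-p}.$$

Now $\rho^+(s_n,a_n,s_{n+1})=d_n+Z_{n+1}-Z_n$, where the $d_n$ are the increments of the martingale $E_\delta(v\mid s_1,\dots,s_n)$. By Burkholder's inequality, $\|(\sum d_n^2)^{1/2}\|_p\le C_pM$. This gives the required bound for $\rho^+$. The argument for $\rho^-$ is the same, with $Z_n=(V_\delta-V^-)(s_n)$. □

PROOF OF THEOREM 2. By Lemma 4, $R$ and $\Gamma^*$ are uniformly integrable over $\delta$. Let $X=\sum_{n\le T}f_n$, so that $X\le T^{1/2}R$. For every $B>0$,

$$L\,P_\delta(X>L)\le L\,P_\delta(R>BL^{1/p})+L\,P_\delta(T>B^{-2}L^{2/p'})\le CB^{-p}+o(1)$$

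as $L\to\infty$, uniformly in $\delta$. Hence $L\sup_\delta P_\delta(X>L)\to0$.

In Lemma 1 take $w=1+f/L$ and $K=e$. If $\tau\le T$, then $X>L$ and $\Pi_\tau\le e(1+R/L)$. Therefore

$$L\sup_\delta E_\delta(\Pi_\tau;\ \tau\le T)\le e\sup_\delta E_\delta(L+R;\ X>L)\longrightarrow0. \tag{12}$$

Apply Lemma 1(i) with $L=2^j$ and decreasing constants $c_j$, and number the states by Lemma 2. The set $F$ of the first $m$ states then has a barrier $u$ of weight $1+f/L$, where now $L=2^{j(m)+1}$ and $Lu(s_1)\to0$.

Let $V^F_\delta$ be the value function of $\delta$ in the truncation. Since $Q\rho^+\le0$ by (11), inequality (6) shows that on $F$

$$Q^F\rho^+=\frac{Q\rho^+-Q(\rho^+I)}{1-x}\le\frac{Q(fI)}{1-x}\le L(u-Q^Fu).$$

That is, $Q^F(r+V^++Lu)\le V^++Lu$. The truncation is finite and proper, so iteration gives $V^F_\delta\le V^++Lu$. The same argument applies to $-\rho^-$. As $u\le1$, we conclude that

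$$V^--L\le V^F_\delta\le V^++L\quad\text{on }F. \tag{13}$$

Put $Y=V^F_\delta-V_\delta$. For $s\in F$ and $a=\delta(s)$, the one stage equations for the two value functions give

$$Y(s)=\sum_{t\in F}q(t\mid s,a)Y(t)+\sum_{t\in S\setminus F}q(t\mid s,a)\,[V^F_\delta(s)-r(s,a,t)-V_\delta(t)].$$

By (13), the bracket has absolute value at most $L+f(s,a,t)+\Gamma(t)$. Iterate this identity. The remainder tends to zero because $F$ is finite and $\delta$ terminates. Hence

$$|E^F_\delta v-E_\delta v|\le E_\delta(L+R+\Gamma^*;\ h\text{ visits }S\setminus F).$$

By (5) the event on the right has probability at most $u(s_1)$. Since $Lu(s_1)\to0$ and $R+\Gamma^*$ is uniformly integrable, (2) follows. □

Again $o$ cannot be replaced by $O$.

EXAMPLE 4. Use the states of Example 3 and the same transitions from $s_1$. Let $n_i=2^{2i/p'}$. Within pair $i$, terminate with probability $1/n_i$, and otherwise stay or switch with equal probabilities. Receive $2^i/n_i$ for each stay and pay the same amount for each switch.

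Then $E_\delta T^{p'/2}$ is uniformly bounded, so $\theta(n)=O(n^{-p'/2})$. Under action $i$ we have $Ev=0$, and Khintchine's inequality gives

$$E|v|^p\le C\,2^{-i}(2^i/n_i)^p\,n_i^{p/2}=C.$$

If $F$ splits pair $i$, the expected number of stays after entry is $(n_i-1)/2$. So $E^Fv\ge(1-1/n_i)/4$ under action $i$. For every numbering, therefore,

$$\limsup_{m\to\infty}\ \sup_\delta E^m_\delta v\ge\tfrac14>0=\sup_\delta E_\delta v.$$

The exponent $p'/2$ is sharp even with one action, and even if convergence is required only along some sequence of finite sets increasing to $S$.

EXAMPLE 5. Let $0<b<p'/2$. Choose $\alpha$ and then $\gamma$ with

$$\max(b,\tfrac12)<\alpha<p'/2,\qquad\alpha-1<\gamma<\alpha/p-\tfrac12.$$

Define $\eta_i$ by $(1-\eta_i)/(1+\eta_i)=(i/(i+1))^\alpha$, so that $\eta_i\sim\alpha/(2i)$. Start at 1. At state $i$, terminate with probability $\eta_i$, and otherwise stay or go to $i+1$ with equal probabilities. Receive $i^\gamma$ for a stay and pay $i^\gamma$ for an advance.

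Then $P(\|h\|\ge k)=k^{-\alpha}$. Given $\|h\|=k$, the times spent at $1,\dots,k$ are geometric with means at most 2. The accumulated reward is a martingale. Since $\gamma>-\frac12$, its square function has conditional $p$th moment $O(k^{p(\gamma+1/2)})$, and likewise $E(T^b\mid\|h\|=k)=O(k^b)$. Thus $ET^b<\infty$, and by Burkholder's inequality $E|v|^p<\infty$ and $Ev=0$. But if $1\in F$ and $k+1$ is the least state not in $F$, then

$$E^Fv=k^{\gamma-\alpha}\,\frac{1-\eta_k}{2\eta_k}\sim\frac{k^{1+\gamma-\alpha}}{\alpha}.$$

This tends to infinity along every sequence of finite sets increasing to $S$.

For average rewards we also need the expected durations to converge.

THEOREM 3. *Let $v$ be additive with $\sup_\delta E_\delta v^2<\infty$, and let $T$ be uniformly integrable over $\delta\in\Delta$. Then some numbering is good for both $v$ and $T$.*

PROOF. Uniform integrability gives $\theta(n)=o(1/n)$, so the hypotheses of Theorem 2 hold with $p=2$. We repeat its proof with a different choice of $c_j$.

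By (1) and uniform integrability, there are $k_1<k_2<\cdots$ with $\sup_\delta E_\delta(T;\ \|h\|>k_i)\le2^{-i}$. Let $g(s)=1+\#\{i:k_i<s\}$. Each set $\{g\le i\}$ is finite, and $G=\sup_\delta E_\delta\sum_{n\le T}g(s_n)<\infty$.

By (12) we can choose numbers $\varepsilon_j$, admissible in Lemma 1 for $w_j=1+2^{-j}f$ and $K=e$, such that $2^j\varepsilon_j$ decreases to zero. Slowing this decrease if necessary, we may assume $\varepsilon_{j+1}\ge\varepsilon_j/4$. Use Lemma 1(ii) with $c_j=\varepsilon_jg/(2eG)$, and then Lemma 2. As before, the numbering is good for $v$.

The barrier for the first $m$ states has $u(s_1)\le2\varepsilon_j\le8\varepsilon_{j+1}$. By (5) and (6), for each $s$ among these states,

$$E^m_{\delta,s}\sum_{n\le T}g(s_n)\le\frac{2eG\,u(s)}{\varepsilon_{j+1}}\le16eG\,C_s.$$

It follows that the number of visits to any fixed state has a geometric tail, uniformly in $\delta$ and large $m$. It also follows, taking $s=s_1$, that the expected time spent outside the finite set $\{g\le i\}$ is uniformly $O(1/i)$. Hence $T$ is uniformly integrable over all these truncated laws.

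The truncated law dominates $P_\delta$ on paths within the truncation, so by (5) their total variation distance is at most $u(s_1)$. This tends to zero, and therefore $E^m_\delta T\to E_\delta T$ uniformly in $\delta$. □

**3. Applications.** We note two uses of these results.

a. *Terminating problems.* The proof of Theorem 1 gives a rule for truncating which needs no Lyapunov function in advance. Choose $k\ge s_1$ and small positive constants $\kappa$ and $c$. Solve (7) with $w=\frac43(1+\kappa)$, discard the states where $u=1$, and normalize. This uses only the transition probabilities among the first $k$ states and their termination probabilities. If $s_1$ is retained, (8) bounds the error by

$$[(2+1/\kappa)\,u(s_1)\,E_\delta v^2]^{1/2}$$

for every stationary policy and every square integrable path reward. The bound holds whatever the tail of $T$ may be. The hypothesis of Theorem 1 ensures that the factor $(2+1/\kappa)u(s_1)$ can be made arbitrarily small.

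b. *Average reward recurrent chains.* Suppose every stationary policy returns to $s_1$, and regard the first return as termination. This does not affect the normalization on any set containing $s_1$. The long run average reward, computed along successive returns, is $E_\delta v/E_\delta T$, where $v$ is the total reward in one cycle.

If (1) holds, the return time is uniformly integrable, and $E_\delta v^2$ is uniformly bounded, Theorem 3 gives a numbering under which the truncated average rewards converge uniformly in $\delta$. For a single positive recurrent chain the only assumption needed is $Ev^2<\infty$.

Example 4 with $p=2$ shows that uniformly bounded mean return times would not suffice. Nor would a moment of any order $p<2$. For such $p$, Example 5 with $b=1$ is a positive recurrent chain in which $E^FT\le ET+k^{-\alpha}/\eta_k$ remains bounded while $E^Fv\to\infty$. Its average reward is zero, yet its truncated average rewards tend to infinity under every numbering.
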